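# SHARP STABILITY ESTIMATES FOR CONVEX SYSTEMS WITH INFINITELY MANY EQUALITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider real Banach spaces $X$ and $Y\ne\{0\}$, a bounded linear operator $A\colon X\to Y$, and a nonempty family $(\varphi_t)_{t\in T}$ of proper lower semicontinuous convex functions on $X$. We study the system

$$\varphi_t(x)\le p_t\quad(t\in T),\qquad Ax=y, \tag{1}$$

whose parameter $(p,y)$ ranges over $\ell_\infty(T)\times Y$ with the max norm. After a translation, the nominal parameter and the nominal solution are both zero. Thus $\Phi=\sup_t\varphi_t$ satisfies $\Phi(0)\le0$. The solution mapping $\mathcal S$ of (1) is the inverse of

$$G(x)=\{(p,Ax):\ p\in\ell_\infty(T),\ p_t\ge\varphi_t(x)\ \ \forall\,t\}.$$

Its Lipschitz modulus at the origin is $\operatorname{lip}\mathcal S=1/\operatorname{sur}G$, where $\operatorname{sur}G$ is the modulus of surjection. The radius of regularity $\operatorname{rad}G$ is the infimum of the norms of bounded linear operators $L$ with $\operatorname{sur}(G+L)=0$.

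Ioffe [8, Theorem 16] proved that $\operatorname{sur}G$ does not exceed

$$r=\inf\{\|x^*+A^*y^*\|:\ x^*\in\partial(\alpha\Phi)(0),\ \alpha\ge0,\ \alpha\Phi(0)=0,\ \alpha+\|y^*\|=1\},$$

where $0\cdot\Phi$ is the indicator of $\operatorname{dom}\Phi$, and that $\operatorname{sur}G=r$ if $\dim Y<\infty$. For infinite dimensional $Y$ he gave a lower estimate in the form of a limit over $\varepsilon$-subdifferentials, and left the radius of regularity as an open question. We consider three problems for an arbitrary $Y$.

(**Q1**) *How far below $r$ can the modulus be?* We introduce a defect $\omega=\omega(\Phi,A)\in[0,\infty]$, which measures the nonuniformity in the convergence of $\varepsilon$-subdifferentials, and prove (Theorem 6) that

$$\frac{r^2}{r+\omega}\le\operatorname{sur}G\le r. \tag{2}$$

The defect vanishes if $\dim Y<\infty$, so (2) contains Ioffe's formula. It is at most $2\lambda$ if $\Phi$ is $\lambda$-Lipschitz near zero. The lower bound is attained for every infinite dimensional $Y$, every $r>0$ and every finite $\omega$ (Theorem 10).

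(**Q2**) *What is the radius of regularity?* We show (Theorem 8) that $\operatorname{rad}G=r$ whenever the cone generated by $\operatorname{dom}\Phi$ has nonempty interior relative to its closure, for instance if $\Phi$ is finite and continuous at some point. So for a regular system with $\Phi$ continuous at zero,

$$\frac1{\operatorname{rad}G}\le\operatorname{lip}\mathcal S\le\frac1{\operatorname{rad}G}+\frac{\omega}{(\operatorname{rad}G)^2},$$

and the identity $\operatorname{rad}G=\operatorname{sur}G$ can fail. For arbitrary domains, the radius is the smaller of $r$ and the distance from $A$ to the operators that do not map this cone onto $Y$. We give no closed formula for that distance.

(**Q3**) *When is $\operatorname{sur}G=r$?* For $\Phi$ continuous at zero with $\Phi(0)=0$, we find all operators $A$ for which this holds for every $\Phi$ (Proposition 11). We also show that it holds for all $A$, all linear tilts of $\Phi$ and all equivalent norms on $X$ exactly when $\Phi$ is strongly subdifferentiable at zero (Theorem 12).

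Formulas in terms of exact multipliers are known for pure inequality systems and for finitely many equalities [2, 3, 8]. For general $Y$, Ioffe and Sekiguchi [9] and Mordukhovich and Nghia [12] express the modulus exactly, but as a limit over approximate multipliers. The paper [12] treats infinite convex systems with equalities and is, with [8], the closest to ours. We use these limit formulas as a tool.

The radius is known to equal the modulus in finite dimensions and for closed convex processes [4, 11], and for (1) if $\dim Y<\infty$ [8]. The same holds for closed graph mappings between Asplund spaces if Lipschitz perturbations are allowed [5]. For linear perturbations it can fail for a nonlinear map on a Hilbert space [7]. We shall see that it fails already for countable linear systems with bounded coefficients, and that (2) gives the exact extent of the failure.

## 2. Preliminaries

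Throughout, $B$ is the closed unit ball of the space in question, $B(x,\tau)=x+\tau B$, and $d$ denotes distance.

1. **Convex multifunctions.** Let $Z\neq\{0\}$ be a Banach space and let $F\colon X\rightrightarrows Z$ have a closed convex graph containing the origin. The modulus $\operatorname{sur}F$ is the supremum of $c\ge0$ such that $B(z,c\tau)\subset F(B(x,\tau))$ for all $(x,z)\in\operatorname{Graph}F$ near the origin and all small $\tau>0$. We call $F$ *regular* if $\operatorname{sur}F>0$.

We use Robinson's lemma [14]: *if a closed convex subset of $X\times Z$ has bounded projection to $X$, then its projection to $Z$ has the same interior as the closure of that projection.* The next statement is a form of results in [9, 12]. We prove the version we need.

**Proposition 1**. *We have*

$$\begin{aligned}\operatorname{sur}F&=\sup\{c\ge0:\ c\tau B\subset F(\tau B)\text{ for some }\tau>0\}\\&=\lim_{\varepsilon\downarrow0}\ \inf\{\|w^*\|:\ \|z^*\|=1,\ \langle w^*,x\rangle-\langle z^*,z\rangle\le\varepsilon\text{ on }\operatorname{Graph}F\}.\end{aligned}$$

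*Proof.* Call the supremum $a$ and the limit $b$. Clearly $\operatorname{sur}F\le a$. Suppose $c\tau B\subset F(\tau B)$ with $c>0$. If $z\in F(x)$ and $\|x\|,\|z\|\le\eta<c\tau$, then

$$B(z,\theta(c\tau-\eta))\subset F(B(x,\theta(\tau+\eta)))$$

for $\theta=1$, hence by convexity for all $\theta\in[0,1]$. Letting $\eta\to0$ gives $\operatorname{sur}F\ge c$, so $\operatorname{sur}F=a$. Also, any pair $(w^*,z^*)$ admitted in the infimum satisfies $c\tau\le\tau\|w^*\|+\varepsilon$. Thus $a\le b$.

Now let $0<c<b$. Choose $\varepsilon>0$ for which the infimum is at least $c$, and put $\tau=\varepsilon/c$. If $c\tau B\not\subset\operatorname{cl}F(\tau B)$, there are a unit vector $z^*$ and $\gamma<c\tau$ with $\langle z^*,z\rangle\ge-\gamma$ on $F(\tau B)$. The convex set $\{(x,\beta):\beta\ge\langle z^*,z\rangle\text{ for some }z\in F(x)\}$ then misses the open set $\{(x,\beta):\|x\|<\tau,\ \beta<-\gamma\}$. A separating hyperplane cannot be vertical, since the first set contains the origin. Hence for some $w^*$

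$$\langle w^*,x\rangle-\langle z^*,z\rangle\le\gamma-\tau\|w^*\|<\varepsilon\quad\text{on }\operatorname{Graph}F.$$

At the origin this gives $\|w^*\|<c$, a contradiction. So $c\tau B\subset\operatorname{cl}F(\tau B)$, and $a\ge c$ by Robinson's lemma. □

2. **Multipliers.** For $\varepsilon\ge0$, call $(x^*,\alpha,y^*)$ an *$\varepsilon$-multiplier* if $\alpha\ge0$, $\alpha+\|y^*\|=1$ and

$$\langle x^*,x\rangle\le\alpha\Phi(x)+\varepsilon\qquad\forall\,x\in\operatorname{dom}\Phi. \tag{3}$$

Its *residual* is $\|x^*+A^*y^*\|$. Let $r_\varepsilon$ be the infimum of the residuals of all $\varepsilon$-multipliers.

For $\varepsilon=0$, condition (3) says that $\alpha\Phi(0)=0$ and $x^*\in\partial(\alpha\Phi)(0)$. Thus $r_0=r$, which we also write as $r(\Phi,A)$. Taking $x^*=0$, $\alpha=0$ shows that $r\le\|A\|$. By homogeneity, whenever $\alpha\ge0$ and (3) holds with $\varepsilon=0$,

$$\|x^*+A^*y^*\|\ge r(\alpha+\|y^*\|)\qquad\forall\,y^*\in Y^*. \tag{4}$$

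The reduction of (1) to the single function $\Phi$, expressed in the next proposition, is the central idea of [8]. For the limit formula, compare [8, 12].

**Proposition 2**. *The modulus $\operatorname{sur}G$ is the supremum $\sigma=\sigma(\Phi,A)$ of the numbers $c\ge0$ such that, for some $\tau>0$ (and then for all smaller ones),*

$$\forall\,y\in cB\quad\exists\,h\in B:\qquad Ah=y,\quad\Phi(\tau h)\le-c\tau. \tag{5}$$

*Moreover, $r_\varepsilon\uparrow\sigma$ as $\varepsilon\downarrow0$. In particular $\sigma\le r$.*

*Proof.* The least element of the ball $c\tau B$ in $\ell_\infty(T)$ is the constant $-c\tau$. So (5) is equivalent to $c\tau B\subset G(\tau B)$. It is also equivalent to the same inclusion for $H(x)=\{(\beta,Ax):\beta\in\mathbb R,\ \beta\ge\Phi(x)\}$. By Proposition 1, $\operatorname{sur}G=\sigma=\operatorname{sur}H$.

For $|\alpha|+\|y^*\|=1$, the inequality $\langle w^*,x\rangle-\alpha\beta-\langle y^*,Ax\rangle\le\varepsilon$ holds on $\operatorname{Graph}H$ exactly when $(w^*-A^*y^*,\alpha,y^*)$ is an $\varepsilon$-multiplier. Apply the second formula of Proposition 1 to $H$. □

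**Remark 3**. The uniform lower bound on the $\varphi_t$ assumed in [8] is not needed here. Note also that we do not impose $\alpha\Phi(0)=0$ when $\varepsilon>0$, as is done in the lower estimate of [8, Theorem 16]. This matters if $\Phi(0)<0$. For $X=Y=\ell_2$, $A=I$ and $\Phi(x)=\|x\|_1-1$, we have $\sigma=0$, yet every $\varepsilon$-multiplier with $\alpha=0$ has residual $1$.

3. **Linear perturbations.** A bounded linear operator $L\colon X\to\ell_\infty(T)\times Y$ is a pair $((x_t^*),\Lambda)$, with $\|L\|=\max\{\sup_t\|x_t^*\|,\|\Lambda\|\}$. The mapping $G+L$ corresponds to the system with data $\varphi_t+x_t^*$ and $A+\Lambda$. Put

$$\Phi_L=\sup_t(\varphi_t+x_t^*),\qquad\Phi_\rho=\Phi+\rho\|\cdot\|\quad(\rho\ge0).$$

Both functions have the same domain as $\Phi$ and the same value at zero.

**Proposition 4**. *If $\|L\|\le\rho$, then $\operatorname{sur}(G+L)\ge\sigma(\Phi_\rho,A+\Lambda)$ and*

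$$r(\Phi_L,A+\Lambda)\ge r(\Phi_\rho,A+\Lambda)\ge r-\rho.$$

*Proof.* Since $\Phi_L\le\Phi_\rho$, only the last inequality needs proof. Let $x^*$ satisfy (3) for $\Phi_\rho$. By the sandwich theorem, some continuous affine function $\langle u^*,\cdot\rangle+\beta$ majorizes $\langle x^*,\cdot\rangle-\alpha\rho\|\cdot\|$ on $X$ and minorizes $\alpha\Phi+\varepsilon$ on $\operatorname{dom}\Phi$. Then $\beta\ge0$, and so

$$\|x^*-u^*\|\le\alpha\rho\quad\text{and}\quad u^*\text{ satisfies (3) for }\Phi. \tag{6}$$

For a $0$-multiplier this gives $\|x^*+(A+\Lambda)^*y^*\|\ge r-\alpha\rho-\rho\|y^*\|=r-\rho$. □

## 3. The modulus of surjection

Call $\Phi$ *nondegenerate* if $\Phi(0)=0$ and $\partial\Phi(0)\ne\emptyset$. Equivalently, some continuous linear functional minorizes $\Phi$. Put

$$C=\{x\in B:\ \Phi(x)\le1\},\qquad K=\bigcup_{n\ge1}nC.$$

The set $C$ is closed and convex, and $K$ is the cone generated by $\operatorname{dom}\Phi$. For $\varepsilon\ge0$ let

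$$D_\varepsilon=\begin{cases}\partial_\varepsilon\Phi(0)=\{x^*:\ \langle x^*,\cdot\rangle\le\Phi+\varepsilon\},&\text{if $\Phi$ is nondegenerate};\\ \{x^*:\ \langle x^*,\cdot\rangle\le\varepsilon\text{ on }C\},&\text{otherwise}.\end{cases}$$

These sets are nonempty and weak$^*$ closed, and they decrease to $D_0$ as $\varepsilon\downarrow0$. The *defect* of the system is

$$\omega(\Phi,A)=\sup_{R>0}\ \lim_{\varepsilon\downarrow0}\ \sup_{\|y^*\|\le R}\big[d(A^*y^*,D_0)-d(A^*y^*,D_\varepsilon)\big].$$

We write $\omega(\Phi)=\omega(\Phi,I)$, where $I$ is the identity of $X$.

If $\Phi$ is continuous at zero and $\Phi(0)=0$, the quotients $q_\tau(h)=\Phi(\tau h)/\tau$ decrease to the directional derivative $g(h)$ as $\tau\downarrow0$. The function $\Phi$ is *strongly subdifferentiable* at zero if this convergence is uniform on $B$. Maxima of finitely many Fréchet differentiable convex functions are examples. The link between this property and norm upper semicontinuity of the subdifferential goes back to Gregory [6].

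**Proposition 5**. *(a) If $\dim Y<\infty$, then $\omega(\Phi,A)=0$.*

*(b) $\omega(\Phi,A)\le\omega(\Phi)\le\lim_{\varepsilon\downarrow0}\sup\{d(x^*,D_0):x^*\in D_\varepsilon\}$.*

*(c) If $\Phi$ is $\lambda$-Lipschitz near zero, then $\omega(\Phi)\le2\lambda$. If in addition $\Phi(0)<0$, or $\Phi(0)=0$ and $\Phi$ is strongly subdifferentiable at zero, then $\omega(\Phi)=0$.*

*(d) $\omega(\Phi_\rho)\le\omega(\Phi)$ for all $\rho\ge0$.*

*Proof.* (a) Weak$^*$ compactness of balls gives $d(u^*,D_\varepsilon)\uparrow d(u^*,D_0)$ for each $u^*$. Apply Dini's theorem on the balls of $Y^*$.

(b) The first inequality holds because $A^*$ is bounded. The second follows from the triangle inequality.

(c) If $\Phi(0)<0$, then $C$ contains a ball $\tau B$, so $D_\varepsilon\subset(\varepsilon/\tau)B$ and (b) applies. If $\Phi(0)=0$, then $g$ is the support function of $D_0$. For $x^*\in D_\varepsilon$ and $\tau>0$,

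$$d(x^*,D_0)=\sup_{h\in B}\big(\langle x^*,h\rangle-g(h)\big)\le\sup_B(q_\tau-g)+\varepsilon/\tau.$$

Hence $\omega(\Phi)\le\lim_{\tau\downarrow0}\sup_B(q_\tau-g)\le2\lambda$, which proves both assertions.

(d) By (6), $\Phi_\rho$ is nondegenerate exactly when $\Phi$ is. In that case $\partial_\varepsilon\Phi_\rho(0)=D_\varepsilon+\rho B$, again by (6). Each distance $s$ in the definition of the defect is then replaced by $(s-\rho)^+$, which does not increase the differences.

In the degenerate case, the set $\{x\in B:\Phi_\rho(x)\le1\}$ lies between $C/(1+\rho)$ and $C$. So the new sets $D_\varepsilon$ lie between the old $D_\varepsilon$ and $D_{(1+\rho)\varepsilon}$, and the defect is unchanged. □

We can now prove the main result. A fraction $r^2/(r+\omega)$ is understood to be zero if $r=0$ or $\omega=\infty$.

**Theorem 6**. *For every system (1) with $\Phi(0)\le0$,*

$$\frac{r^2}{r+\omega(\Phi,A)}\le\operatorname{sur}G\le r. \tag{7}$$

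*Moreover, if $L$ is a linear perturbation with $\|L\|\le\rho<r$, then*

$$\operatorname{sur}(G+L)\ge\frac{(r-\rho)^2}{r-\rho+\omega(\Phi)}. \tag{8}$$

*Proof.* The upper estimate is in Proposition 2. For the lower one we may assume that $r>0$ and $\omega=\omega(\Phi,A)<\infty$.

Suppose first that $\Phi$ is nondegenerate. Fix $x_0^*\in D_0$ and $\eta>0$, and put $s=\sigma+\eta+\eta\|x_0^*\|$. By Proposition 2 there are $(1/n)$-multipliers $(u_n^*,\alpha_n,v_n^*)$ with residuals at most $\sigma+\eta$. Set

$$x_n^*=\frac{u_n^*+\eta x_0^*}{\alpha_n+\eta},\qquad y_n^*=\frac{v_n^*}{\alpha_n+\eta},\qquad m_n=1+\|y_n^*\|=\frac{1+\eta}{\alpha_n+\eta}.$$

Then

$$x_n^*\in D_{1/(n\eta)},\qquad\|y_n^*\|\le1/\eta,\qquad\|x_n^*+A^*y_n^*\|\le sm_n. \tag{9}$$

Passing to a subsequence, let $m_n\to m\in[1,\infty)$. We use (9) in two ways.

By (4), $d(-A^*y_n^*,D_0)\ge rm_n$. By (9), $d(-A^*y_n^*,D_{1/(n\eta)})\le sm_n$. Since $(y_n^*)$ is bounded, the definition of the defect gives

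$$(r-s)m\le\omega.$$

Next, the bounded sequence $(x_n^*,y_n^*)$ has a weak$^*$ cluster point $(x^*,y^*)$, and $x^*\in D_0$. By (4) and weak$^*$ lower semicontinuity of the norm,

$$r\le\|x^*+A^*y^*\|\le sm.$$

Together these yield $r\le s+\omega/m\le s+\omega s/r$, that is, $s\ge r^2/(r+\omega)$. Letting $\eta\to0$ proves (7).

Now let $\Phi$ be degenerate. Take $(1/n)$-multipliers $(x_n^*,\alpha_n,y_n^*)$ whose residuals tend to $\sigma$. They form a bounded sequence. A weak$^*$ cluster point with $\alpha>0$ would give a continuous linear minorant of $\Phi$. Hence $\alpha_n\to0$ and $\|y_n^*\|\to1$.

By (3), $Rx_n^*\in D_{R(\alpha_n+1/n)}$ for every $R>0$. The elements of $D_0$ are nonpositive on $K$, so (4) with $\alpha=0$ gives $d(-RA^*y_n^*,D_0)\ge rR\|y_n^*\|$. Therefore $\omega\ge R(r-\sigma)$ for all $R$, which forces $\sigma=r$. This completes the proof of (7).

To obtain (8), apply (7) to the pair $(\Phi_\rho,A+\Lambda)$. Its defect is at most $\omega(\Phi)$ by Proposition 5(b),(d). The result follows from Proposition 4, because $s^2/(s+\omega)$ is nondecreasing in $s$ and nonincreasing in $\omega$. □

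In particular, $\operatorname{sur}G=r$ whenever the defect vanishes. By Proposition 5 this covers the case $\dim Y<\infty$ of [8], and it covers every $Y$ when $\Phi$ is strongly subdifferentiable at zero.

The general perturbation estimate $\operatorname{sur}(G+L)\ge\operatorname{sur}G-\|L\|$ (see [4, 5]) gives nothing once $\|L\|\ge\operatorname{sur}G$. If $\omega(\Phi)<\infty$, the bound (8) stays positive for all $\|L\|<r$. We show next that this range cannot be enlarged.

## 4. The radius of regularity

We begin with a dual form of the Robinson–Ursescu regularity criterion.

**Proposition 7**. *$G$ is regular if and only if $r>0$ and $A(K)=Y$.*

*Proof.* Necessity follows from Proposition 2. Conversely, let $A(K)=Y$. The closed convex set $\operatorname{cl}A(C)$ is absorbing, so it is a neighborhood of zero by Baire's theorem. By Robinson's lemma, $\eta B\subset A(C)$ for some $\eta>0$.

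Suppose $\sigma=0$, and take $(1/n)$-multipliers with $w_n^*=x_n^*+A^*y_n^*\to0$. For $x\in C$,

$$-\langle y_n^*,Ax\rangle=\langle x_n^*-w_n^*,x\rangle\le\alpha_n+1/n+\|w_n^*\|.$$

Thus $\eta(1-\alpha_n)\le\alpha_n+o(1)$. A weak$^*$ cluster point $(x^*,\alpha,y^*)$ of the multipliers therefore has $\alpha>0$. It satisfies (3) with $\varepsilon=0$, and $x^*+A^*y^*=0$. By (4), $r=0$. □

Put

$$\kappa=\inf\{\|\Lambda\|:\ \Lambda\colon X\to Y\text{ bounded and linear},\ (A+\Lambda)(K)\ne Y\}.$$

This number depends only on $A$ and $\operatorname{dom}\Phi$.

**Theorem 8**. *For every system (1) with $\Phi(0)\le0$,*

$$\operatorname{rad}G=\min\{r,\kappa\}.$$

*If $\omega(\Phi)<\infty$, or if $K$ has nonempty interior relative to $\operatorname{cl}K$, then $\operatorname{rad}G=r$.*

The condition on $K$ holds if $\Phi$ is finite and continuous at some point, if $\operatorname{dom}\Phi$ has nonempty interior in its closed affine hull, or if $K$ is closed.

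*Proof.* If $\|L\|<\min\{r,\kappa\}$, then $G+L$ is regular by Propositions 4 and 7. Proposition 7 also gives $\operatorname{rad}G\le\kappa$.

To see that $\operatorname{rad}G\le r$, we use the rank one construction of [4, 11]. Take a $0$-multiplier $(x^*,\alpha,y^*)$ and put $w^*=x^*+A^*y^*$. Choose $v\in Y$ with $\|v\|\le1$ so that $\gamma=\alpha+\langle y^*,v\rangle$ is positive and as close to $1$ as we wish. Define $L$ by

$$x_t^*=-w^*/\gamma,\qquad\Lambda x=-\langle w^*,x\rangle v/\gamma.$$

Then $(x^*-\alpha w^*/\gamma,\alpha,y^*)$ is a $0$-multiplier of the perturbed system with zero residual. So $G+L$ is not regular, and $\|L\|=\|w^*\|/\gamma$. This proves the general formula.

If $\omega(\Phi)<\infty$, then $\operatorname{rad}G\ge r$ by (8).

Finally, suppose that $B(k,\delta)\cap\operatorname{cl}K\subset K$ for some $k\in K$ and $\delta>0$. Let $\|\Lambda\|<r$ and $A_1=A+\Lambda$. If $\|y^*\|=1$ and $w^*-A_1^*y^*$ is bounded above on the cone $\operatorname{cl}K$, then it is nonpositive there, and (4) gives $\|w^*\|\ge r-\|\Lambda\|>0$. Proposition 1, applied to the restriction of $A_1$ to $\operatorname{cl}K$, shows that $A_1(\delta B\cap\operatorname{cl}K)$ is a neighborhood of zero.

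It follows that $A_1(K)$ is dense in $Y$. It also has nonempty interior, because $k+(\delta B\cap\operatorname{cl}K)\subset K$. A dense convex set with nonempty interior is the whole space. Hence $\kappa\ge r$. □

For linear inequalities we obtain an estimate directly in terms of the coefficients.

**Corollary 9**. *Let $\varphi_t(x)=\langle a_t,x\rangle-\beta_t$ with $\beta_t\ge0$, and let $\{a_t:t\in T\}$ have finite diameter $\Delta$. Then $\operatorname{rad}G=r$, and if $r>0$,*

$$\frac1r\le\operatorname{lip}\mathcal S\le\frac1r+\frac{\Delta}{r^2}.$$

*If $\{a_t:t\in T\}$ is relatively norm compact, then $\operatorname{sur}G=\operatorname{rad}G=r$.*

*Proof.* The function $\Phi$ is Lipschitz. If $\Phi(0)<0$, then $\omega(\Phi)=0$. Otherwise, let $P=\operatorname{cl}^*\operatorname{conv}\{a_t\}$, a set of diameter $\Delta$. Since $\Phi$ is majorized by the support function of $P$, all the sets $D_\varepsilon$ lie in $P$. So $\omega(\Phi)\le\Delta$ by Proposition 5(b).

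If $\{a_t\}$ is relatively norm compact, then $P$ is norm compact. The nested compact sets $D_\varepsilon$ then converge to $D_0$ in the Hausdorff metric, and $\omega(\Phi)=0$. Apply Theorems 6 and 8. □

## 5. Sharpness of the estimates

By the Josefson–Nissenzweig theorem [10, 13], the dual of every infinite dimensional Banach space $Y$ contains a weak$^*$ null sequence $(e_n^*)$ of unit vectors. Following a construction of Borwein and Fabian [1], put

$$\psi(y)=\max\Big\{0,\ \sup_{n\ge1}\big(\langle e_n^*,y\rangle-1/n\big)\Big\}.$$

For each $y$ and $\delta>0$, only finitely many $n$ satisfy $\langle e_n^*,y\rangle>\delta$. So all directional derivatives of $\psi$ at zero vanish. Since also $0\le\psi\le\|\cdot\|$, we have

$$\partial\psi(0)=\{0\},\qquad\partial_\varepsilon\psi(0)\subset B,\qquad e_n^*\in\partial_{1/n}\psi(0). \tag{10}$$

**Theorem 10**. *Let $\dim Y=\infty$, $a>0$ and $0\le b<\infty$. On $X=\mathbb R\times Y$ with the max norm there is a system (1), with countably many linear inequalities and bounded coefficients, such that*

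$$r=\operatorname{rad}G=a,\qquad\omega(\Phi,A)=\omega(\Phi)=b,$$

*and for every $\rho\in[0,a)$*

$$\min_{\|L\|\le\rho}\operatorname{sur}(G+L)=\frac{(a-\rho)^2}{a-\rho+b}.$$

*Proof.* For $x=(s,y)$ put

$$Ax=ay,\qquad\varphi_0(x)=as,\qquad\varphi_n(x)=as+b\big(\langle e_n^*,y\rangle-1/n\big)\quad(n\ge1).$$

Then $\Phi(x)=as+b\psi(y)$, and $X^*$ carries the sum norm. By (10), $D_0=\{(a,0)\}$ and $D_\varepsilon\subset\{a\}\times bB$, so $\omega(\Phi)\le b$. Every $0$-multiplier has residual $\alpha a+a\|y^*\|=a$. Thus $r=a$, and $\operatorname{rad}G=a$ by Theorem 8.

Take $\alpha=a/(a+b)$. The triple

$$\big(\alpha(a,be_n^*),\ \alpha,\ -(1-\alpha)e_n^*\big)$$

is a $(b/n)$-multiplier. Since $\alpha b=(1-\alpha)a$, its residual is $\alpha a$. Hence $\operatorname{sur}G\le a^2/(a+b)$. Comparison with (7) shows that equality holds and that both defects equal $b$.

The perturbation given by $\langle x_t^*,x\rangle=-\rho s$ and $\Lambda x=-\rho y$ has norm $\rho$. It produces the same system with $a-\rho$ in place of $a$, and so attains the bound (8). □

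For $Y=\ell_1$, with the coordinate functionals as $e_n^*$, the coefficients have diameter $b$. So the upper bound in Corollary 9 is attained too. For $Y=\ell_2$, passing to the Hilbert norm on $X$ changes $\operatorname{sur}G$ and $\operatorname{rad}G$ by a factor of at most $\sqrt2$ and keeps $\omega(\Phi)\le b$. Thus $\operatorname{lip}\mathcal S$ can grow like $(\operatorname{rad}G)^{-2}$, with bounded defect, even in Hilbert spaces.

We turn to (Q3), first with the operator fixed.

**Proposition 11**. *The equality $\sigma(\Phi,A)=r(\Phi,A)$ holds for every lower semicontinuous convex $\Phi$ that is continuous and vanishes at zero if and only if $\dim Y<\infty$, or $A$ is not onto, or $A$ is one-to-one. For any other $A$, the modulus can be made arbitrarily small while $\partial\Phi(0)$ and $r>0$ remain fixed.*

*Proof.* The case $\dim Y<\infty$ is settled by Theorem 6. If $A$ is not onto, (5) fails for every $c>0$. If $A$ is one-to-one, it fails at $y=0$. In both cases $\sigma=0$, and since the defect is finite, (7) gives $r=0$.

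In the remaining case choose unit vectors $e\in\ker A$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$. Put $\Phi=e^*+k\,\psi\circ A$ with $k>0$. Then $\partial\Phi(0)=\{e^*\}$, so $r$ does not depend on $k$. Since $A$ is onto, $\|A^*y^*\|\ge\mu\|y^*\|$ for some $\mu>0$. The residual of a $0$-multiplier is at least $\max\{\alpha,\ \mu(1-\alpha)-\alpha\}$, so $r>0$.

On the other hand, $(1+k)^{-1}(e^*+kA^*e_n^*,\ 1,\ -ke_n^*)$ is a $(1/n)$-multiplier with residual $1/(1+k)$. Hence $\sigma\le1/(1+k)$. □

Now we fix the function and let the operator vary.

**Theorem 12**. *Let $\Phi$ be continuous at zero with $\Phi(0)=0$. The following are equivalent:*

*(a) $\Phi$ is strongly subdifferentiable at zero;*

*(b) $\sigma(\Phi+f,A)=r(\Phi+f,A)$ for every equivalent norm on $X$, every $f\in X^*$, every Banach space $Y\neq\{0\}$ and every bounded linear $A\colon X\to Y$.*

*If $X$ is uniformly convex, it is enough to require (b) for the given norm.*

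*Proof.* Property (a) survives renorming and the addition of $f$. So it implies (b) by Proposition 5 and Theorem 6.

Suppose that (a) fails. Call a bounded sequence $(h_n)$ *slow* if for some $\delta>0$

$$\liminf_n\big(q_\tau(h_n)-g(h_n)\big)\ge\delta\qquad\forall\,\tau>0. \tag{11}$$

Since $q_\tau$ is nondecreasing in $\tau$, a slow sequence exists, and only small $\tau$ matter in (11). On any bounded set, the functions $q_\tau-g$ with $\tau$ small have a common Lipschitz constant, and they vanish at zero. So a slow sequence has $\liminf\|h_n\|>0$, and it remains slow after adding sufficiently small vectors. It also remains slow after passing to a subsequence or multiplying by a positive constant.

*Step 1: normalization.* Fix $e\ne0$. Passing to a subsequence, assume that $\nu(s)=\lim\|h_n+se\|$ exists for all $s\in\mathbb R$. If $X$ is uniformly convex, then $\nu(s)=\nu(-s)=\nu(0)>0$ is impossible for $s\ne0$. In general, if $\nu$ is constant near zero, replace the norm by $\|x\|+|\langle e^*,x\rangle|$ with $\langle e^*,e\rangle\ne0$, and pass to a subsequence along which $\langle e^*,h_n\rangle$ converges. In all cases $\nu$ is now nonconstant on every neighborhood of zero. Let $\lambda>0$ be a Lipschitz constant of $\Phi$ near zero for the resulting norm.

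Choose sufficiently small $s_1,s_2$ with $\nu(s_2)<\nu(s_1)$. Replacing $h_n$ by $h_n+s_1e$ and $e$ by $(s_1-s_2)e$, we obtain a slow sequence with

$$\limsup\|h_n-e\|<\liminf\|h_n\|.$$

Let $h^{**}$ be a weak$^*$ cluster point of $(h_n)$ in $X^{**}$. As (a) fails, $\dim X=\infty$ by Dini's theorem. So by adding one small vector to all $h_n$ we can arrange that $h^{**}\notin\mathbb Re$. Then some functional in $X^*$ takes the values $-3$ at $e$ and $-1$ at $h^{**}$.

Pass to a subsequence on which this functional tends to $-1$ and on which $\|h_n\|$ and $g(h_n)$ converge. Divide $h_n$ by $\|h_n\|$ and $e$ by $\lim\|h_n\|$, rescale the functional, and discard finitely many terms. We obtain a slow sequence, a number $\gamma\in(0,1)$ and $f\in X^*$ such that $g(h_n)$ converges and

$$\|h_n\|=1,\qquad\|h_n-e\|\le1-\gamma,\qquad\langle f,e\rangle=-9\lambda,\qquad\langle f,h_n\rangle\to-3\lambda.$$

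*Step 2: the operator and a lower bound for $r$.* Put $g_1=g+f$. Since $|g|\le\lambda$ on $B$,

$$c:=-\lim g_1(h_n)\in[2\lambda,4\lambda],\qquad\limsup g_1(e-h_n)\le-5\lambda.$$

The point $e/2$ is the midpoint of $h_n$ and $e-h_n$. Hence $\|e/2\|<1$ and $g_1(e/2)<-c$. Choose a ball $U\subset B$ centered at $e/2$ on which $g_1\le-c$, and set

$$W_N=U\cup\{h_n,\ e-h_n:\ n\ge N\}\subset B,\qquad c_N=-\sup_{W_N}g_1.$$

Then $c_N\le c$ and $c_N\to c$.

Let $A$ be the quotient map onto $Y=X/\mathbb Re$. The set $A(W_N)$ is a bounded symmetric neighborhood of zero. Give $Y$ the equivalent norm whose unit ball is the closed convex hull of $c^{-1}A(W_N)$.

For a $0$-multiplier of $\Phi+f$ and $h\in W_N$, we have $\langle x^*,h\rangle\le\alpha g_1(h)\le-\alpha c_N$. Therefore

$$\|x^*+A^*y^*\|\ge\alpha c_N+\sup_{h\in W_N}\langle-y^*,Ah\rangle=\alpha c_N+c\|y^*\|\ge c_N.$$

Thus $r(\Phi+f,A)\ge c_N$.

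*Step 3: an upper bound for $\sigma$.* Suppose that $\theta\in(0,1)$ and $\theta c<\sigma(\Phi+f,A)$. Take $\tau$ so small that (5) holds for $\Phi+f$ with the constant $\theta c$, and $q_\tau$ is $\lambda$-Lipschitz on $B$. For $n\ge N$ we have $\|\theta Ah_n\|\le\theta c$. So there are $k_n=\theta h_n+s_ne\in B$ with $(q_\tau+f)(k_n)\le-\theta c$.

If $s_n>0$, the identity $(\theta+s_n)h_n=k_n+s_n(h_n-e)$ gives $\theta+s_n\le1+s_n(1-\gamma)$. Hence $s_n\le(1-\theta)/\gamma$ for all $n\ge N$. Using $\|e\|\le2$, we obtain

$$(q_\tau+f)(h_n)-(q_\tau+f)(k_n)\le(\lambda+\|f\|)(1-\theta)+2\lambda|s_n|+9\lambda s_n\le\Gamma(1-\theta),$$

where $\Gamma=\lambda+\|f\|+11\lambda/\gamma$.

Let $\delta\in(0,c]$ satisfy (11) for the sequence obtained in Step 1. Letting $n\to\infty$ gives $\delta-c\le-\theta c+\Gamma(1-\theta)$, that is,

$$\theta\le\theta_0:=1-\frac{\delta}{c+\Gamma}.$$

So $\sigma(\Phi+f,A)\le\theta_0c$, where $\theta_0\in(0,1)$ does not depend on $N$. For large $N$ we have $c_N>\theta_0c$, and (b) fails. □

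Finally, we show that the equality $\operatorname{rad}G=r$ does need an assumption. For general domains, the three quantities are restricted only by their order.

**Proposition 13**. *For any $0<a\le b\le c<\infty$ there is a system (1) with $Y=\ell_2$ such that $\operatorname{sur}G=a$, $\operatorname{rad}G=b$ and $r=c$.*

*Proof.* Let $X=\mathbb R\times\ell_2\times\ell_2$ with the max norm, and define $\psi$ using the coordinate functionals. Put $Q=\{z\in\ell_2:|z_n|\le1/n\ \forall\,n\}$ and $k=b(c-a)/a$. Consider one inequality and one operator equality, with

$$\Phi(s,y,z)=\begin{cases}cs+k\psi(y),&z\in Q;\\ \infty,&z\notin Q,\end{cases}\qquad A(s,y,z)=by+(c-b)z.$$

In any $\varepsilon$-multiplier, $x^*=(\alpha c,u^*,z^*)$ with $\|u^*\|\le\alpha k$, and the residual is

$$\alpha c+\|u^*+by^*\|+\|z^*+(c-b)y^*\|.$$

If $\varepsilon=0$, then $u^*=0$ by (10), and $z^*=0$ because $Q$ is symmetric with dense span. Hence $r=c$.

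For any $\varepsilon$, the residual is at least $\alpha c+((1-\alpha)b-\alpha k)^+$. This piecewise affine function of $\alpha$ takes the values $b$, $a$, $c$ at its nodes $0$, $b/(b+k)$, $1$. So $\sigma\ge a$. The residual equals $a$ for

$$\alpha=\frac b{b+k},\qquad y^*=-(1-\alpha)e_n^*,\qquad u^*=\alpha ke_n^*,\qquad z^*=-(c-b)y^*,$$

and these data form a $((k+c)/n)$-multiplier. Thus $\sigma=a$.

Here $K=\mathbb R\times\ell_2\times\operatorname{span}Q$. If $\|\Lambda\|<b$, the operator $y\mapsto by+\Lambda(0,y,0)$ is onto. For $\Lambda(s,y,z)=-by$, we have $(A+\Lambda)(K)\subset\operatorname{span}Q\ne\ell_2$. So $\kappa=b$, and $\operatorname{rad}G=b$ by Theorem 8. □
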